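# The Cost of Sharing Inner Functions in Tractable Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold networks with polynomial outer functions (TOUCKANs) have moments that can be computed without sampling, at a cost set by the number of branches and the outer degree. Their inner functions can be shared across the $D$ coordinates without losing universality, but the price of sharing in these two resources has not been known. We study this price for a product of $D$ bounded univariate functions. Suppose that the outer degree and the logarithm of the outer coefficients are limited to $D^a$, for any fixed $a>1$. Uniform approximation of every product then takes at most $D$ branches with independent inner functions. With diagonal sharing, $D^{(1+o(1))D}$ branches are necessary and sufficient. With rank-one sharing, no number of branches suffices. We also find the least outer degree at which each class is universal. It is $D$ for every TOUCKAN class. For the classical Lorentz form, which lacks the inner $\tanh$, it is exactly $D(D+1)/2$ in $L^2$ and exactly $2^D-1$ in the uniform norm.

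## 1. Introduction

Kolmogorov–Arnold networks (KANs) [1] build multivariate functions from trainable univariate functions and addition, following Kolmogorov's superposition theorem [2]. Later versions of that theorem use the same inner functions for all coordinates and distinguish the coordinates only through scalars [3–5]. Toscano, Ranftl, Gao, Wang and Karniadakis [6] recently combined this sharing with polynomial outer functions. The means and variances of their networks, called TOUCKANs, can be computed at a cost polynomial in the dimension $D$, the branch count $Q$ and the outer degree $P$. These networks form four nested classes (rank-one, diagonal, full-head and independent), all universal once $Q>(2+\sqrt2)D$.

That universality theorem lets $P$ grow without bound, as does an earlier density theorem of Lai and Shen [7]. It therefore leaves open whether a function that is cheap to integrate stays cheap when the inner functions are shared. The simplest test is a product $g_1(x_1)\cdots g_D(x_D)$, whose expectation under independent inputs requires only $D$ univariate integrals.

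Existing lower bounds do not settle this test. Bounds for KANs on Sobolev balls [8] use targets with exponentially many degrees of freedom. Bounds for sum–product and tensor networks use the rank of the target across a partition of its variables [9, 10], and for a product this rank is one. The closest result in spirit is the rank-based separation of Zweig and Bruna [11] between two architectures with shared encoders. It concerns symmetric targets and analytic encoders, whereas our targets are not symmetric and our inner functions are arbitrary.

To answer the question, we examine a network at points where many coordinates take the same value. The contributions are:

1. We show that a product costs at most $D$ independent branches but $D^{(1+o(1))D}$ diagonal branches in the worst case, with matching upper and lower exponents. Under the same budget, rank-one networks fail at every width (Theorem 1).
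2. We separate the two shared classes on a small target. Some diagonal networks with $5D$ branches force every rank-one approximant to have exponential degree or doubly exponential coefficients (Theorem 2).
3. We show that an obstruction persists in mean error, where diagonal networks need total coefficient size $D^{(1/2-o(1))D}$ (Theorem 3).
4. We determine the exact outer degree needed for universality, with and without the inner $\tanh$ (Theorem 4).

The sharing hierarchy is therefore strict in the resources that govern inference, although all its members have the same closure.

## 2. From shared profiles to repeated coordinates

The mechanism is easiest to see without the $\tanh$. Consider

$$f(\mathbf x)=\sum_{q=1}^Q\Phi_q\Big(\sum_{d=1}^D\lambda_{d,q}\,\psi_q(x_d)\Big),\qquad \deg\Phi_q\le P. \tag{1}$$

Fix a point $a$ and a set $S\subseteq[D]=\{1,\dots,D\}$. Put $x_d=x$ for $d\in S$ and $x_d=a$ otherwise. The resulting function of $x$ lies in the span of the powers $\psi_q(x)^p$. This space has dimension at most $QP+1$ and does not depend on $S$.

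The same substitution turns a product with $g_d(a)=1$ into $\prod_{d\in S}g_d(x)$. These $2^D$ functions can be linearly independent, so an exact representation requires $QP+1\ge2^D$. Using about $D/\log D$ free variables in place of one strengthens this exponential bound to a factorial one.

The Lorentz form, in which $\lambda_{d,q}=\lambda_d$, already struggles with a quadratic. Let $D=2n$ and suppose that $f$ approximates $\sum_{d\le n}x_dx_{n+d}$ with uniform error below $1/2$. Set the last $n$ coordinates to the $d$th unit vector and the first $n$ to $\mathbf z\in\{0,1\}^n$. Then $f-1/2$ is a polynomial in the single number $\sum_i\lambda_iz_i$, and its sign reveals $z_d$. These $n$ polynomials have at most $nP+1$ strict sign patterns, so $nP+1\ge2^n$. At $D=50$ this forces $P>10^6$, regardless of $Q$.

## 3. Method

### 3.1. Architectures and cost

Throughout, $D\ge2$ and $E^D=[0,1]^D$. Following [6], a TOUCKAN is

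$$f(\mathbf x)=\sum_{q=1}^Q\sum_{p=0}^PC_{q,p}T_p(\xi_q),\qquad \xi_q=\frac1D\sum_{d=1}^D\Psi_{d,q}(x_d), \tag{2}$$

where $T_p$ is the Chebyshev polynomial. The inner functions $\Psi_{d,q}$ are

$$\tanh\psi_{d,q}\ \ \text{(independent)},\qquad \tanh(\lambda_{d,q}\psi_q)\ \ \text{(diagonal)},\qquad \tanh(\lambda_d\psi_q)\ \ \text{(rank-one)}.$$

A full-head network with a wide enough trunk can output all $DQ$ profiles, so we identify that class with the independent one.

We say that $f$ has **type $(Q,P,B)$**, where $Q,P,B\ge1$, if it has the form (2) with $\sum_{q,p}|C_{q,p}|\le B$. The profiles may be any continuous functions and the scalars any real numbers, all depending on the target. Our lower bounds therefore hold for inner networks of every size. The upper bounds transfer, with arbitrarily small extra error, to any dense family of inner networks.

A **product** is a function $\prod_dg_d(x_d)$ with continuous $g_d:[0,1]\to[-1,1]$.

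### 3.2. Lower bounds via rational substitution

The $\tanh$ invalidates the dimension count of Section 2, because the functions $\tanh(\lambda_dt)$ can be algebraically independent. We restore the count by replacing $\tanh$ with a function that is rational on each half-line. Degree $O(\log(PB))$ suffices, so the count depends only logarithmically on the coefficient size.

### 3.3. Upper bounds via sorting

A diagonal branch can compare one profile with a different threshold in each coordinate. It is therefore suited to boxes whose sides are intervals for a common ordering of $[0,1]$. We show that an arbitrary box $A_1\times\dots\times A_D$ splits into $D!$ such boxes, and we approximate a product by an average of boxes.

## 4. Results

### 4.1. Branch count for a product

**Table 1.** Branches needed to approximate every product to a fixed uniform error $\varepsilon\in(0,1)$, for large $D$, when $P$ and $\log_2B$ are at most $D^a$ with $a>1$ fixed.

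| Class | Branches |
|---|---|
| Independent or full-head | at most $D$ |
| Diagonal | $D^{(1+o(1))D}$, necessary and sufficient |
| Rank-one | no finite number |

Theorem 1 gives explicit bounds. The table remains valid when the budget for $P$ and $\log_2B$ is raised to $\exp(D^{o(1)})$. For polynomial budgets, nearly the same diagonal lower bound holds for factors with polynomially many linear pieces (Remark 1).

### 4.2. Rank-one versus diagonal sharing

The products behind Table 1 are expensive for both shared classes. Theorem 2 gives a target that is cheap for one of them: a diagonal network with $5D$ branches, degree $D$ and $\log B=O(D)$. Every rank-one network within $1/2$ of it has $\max\{P,\log_2B\}>\lfloor 2^{D/12}\rfloor$, at any width.

### 4.3. Mean error

Points with repeated coordinates have measure zero, so mean error requires another argument. Theorem 3 gives an explicit product that one independent branch approximates to $L^1$ error $1/2$ with $P,B=O(D)$. A diagonal network with the same error must have

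$$B\ge\frac18\left(\frac{D}{2\ln(2D^2P^2)}\right)^{D/2}. \tag{3}$$

If the degree and each coefficient are polynomially bounded, this requires $D^{(1/2-o(1))D}$ branches.

### 4.4. Outer degree needed for universality

**Table 2.** Least outer degree at which each class is dense, with $Q$ and $B$ unrestricted (Theorem 4).

| Class | In $L^2(E^D)$ | In $C(E^D)$ |
|---|---|---|
| Any TOUCKAN class | $D$ | $D$ |
| Lorentz form | $D(D+1)/2$ | $2^D-1$ |

In [6], the inner $\tanh$ keeps $\xi_q$ inside $(-1,1)$, and the universality proof works in its linear regime. Table 2 shows that the $\tanh$ also lowers the necessary degree from $2^D-1$ to $D$. This gain is expensive: by Theorem 1(d), rank-one networks of degree $D$ need $\log B\ge2^{(1/2-o(1))D}$ on some products.

## 5. Summary

Sharing inner functions preserves universality but can destroy tractability on a single product. Diagonal sharing has a factorial worst-case price, and rank-one sharing is exponentially weaker again. The obstruction comes from evaluating each profile on the same interval for every coordinate. It disappears if $\psi_q(x_d)$ is replaced by $\psi_q(x_d+2d)$, since a profile on disjoint intervals can reproduce independent profiles.

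These are worst-case results, and they do not conflict with the good performance of diagonal networks on the benchmarks of [6]. Two questions remain open. We do not know whether the diagonal lower bound holds with no restriction on $B$; for rank-one networks at arbitrary width, Theorem 4(a) shows that a restriction is needed. In mean error, we bound only the total coefficient size, which does not exclude a few branches with very large coefficients.

## Appendix A. Background

### A.1. Standard tools

Markov's inequality gives $|T_p^{(j)}|\le P^{2j}$ on $[-1,1]$ for $p\le P$. The Chebyshev coefficients of $\xi^p$ are nonnegative and sum to one. Hence the sum of the absolute monomial coefficients is an admissible value of $B$.

If $n$ orthonormal vectors each lie within distance $\delta$ of a subspace $U$, then taking the trace of the projection onto $U$ gives

$$\dim U\ge(1-\delta^2)\,n. \tag{A.1}$$

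Finite sets always carry the uniform probability measure.

We also use Warren's theorem [12], in the form given in [13]. A list of $s\ge D$ real polynomials in $D$ variables, of degree at most $\Delta\ge1$, takes at most $(8e\Delta s/D)^D$ sign vectors in $\{-1,0,1\}^s$.

### A.2. The test product

Define

$$w_d(x)=\max\{-1,\min\{1,4^D\sin(2^d\pi x)\}\},\qquad W(\mathbf x)=\prod_{d=1}^Dw_d(x_d).$$

Each $w_d$ equals the Rademacher function $\bar w_d=\operatorname{sgn}\sin(2^d\pi x)$ outside a set of measure at most $4^{-D}$. The $\bar w_d$ are independent uniform signs, and $D4^{-D}<2^{-D}$. Thus for each $\mathbf s\in\{\pm1\}^D$ there is a point $a_{\mathbf s}$ with $w_d(a_{\mathbf s})=s_d$ for all $d$.

The **two-point restriction** of a function $f$ to $(a,a')$ is the function of $\boldsymbol\ell\in\{0,1\}^D$ obtained by setting $x_d=a$ if $\ell_d=1$ and $x_d=a'$ otherwise. The restrictions of $W$ to the pairs $(a_{\mathbf s},a_{\mathbf 1})$ are the $2^D$ orthonormal characters

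$$\chi_S(\boldsymbol\ell)=(-1)^{\sum_{d\in S}\ell_d},\qquad S\subseteq[D]. \tag{A.2}$$

## Appendix B. Branch count for products

### B.1. Main theorem

For $0<\varepsilon<1$, put

$$m=\Big\lceil\log_2\frac{4P^2B}{1-\varepsilon}\Big\rceil,\qquad N=2(DPm+1). \tag{B.1}$$

**Theorem 1 (Cost of a product).** *Let $0<\varepsilon<1$, and measure errors in the uniform norm.*

*(a) Every product is within $\varepsilon$ of an independent network of type $\big(D,\ 7D+\lceil\log_2(1/\varepsilon)\rceil,\ 2^{5D}\big)$.*

*(b) Every product is within $\varepsilon$ of a diagonal network of type $(Q,D,(4D)^D)$ with $Q\le250\,D^2\,64^D\varepsilon^{-3}D!$.*

*(c) If a diagonal network of type $(Q,P,B)$ is within $\varepsilon$ of $W$, then*
$$Q\ge\frac{1-\varepsilon}2\Big(\frac D{e\ln N}\Big)^D.$$

*(d) If a rank-one network of type $(Q,P,B)$ is within $\varepsilon$ of $W$, then $(P+1)N^2\ge(1-\varepsilon)2^{D-1}$.*

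Table 1 follows. For large $D$, the constructions (a) and (b) fit any budget of at least $D\log_2(4D)$ for $P$ and $\log_2B$. Any budget of size $\exp(D^{o(1)})$ gives $\ln N=D^{o(1)}$ in (c) and (d).

### B.2. Rational substitution

**Lemma 1.** *There is a function $R:\mathbb R\to(-1,1)$, depending only on $m$, with the following properties. Write $\tilde f$ for a network $f$ of type $(Q,P,B)$ with $\tanh$ replaced by $R$.*

*(i) $\|f-\tilde f\|_\infty\le(1-\varepsilon)/2$.*

*(ii) For each $\boldsymbol\lambda\in\mathbb R^D$, the functions $\prod_dR(\lambda_dt)^{p_d}$ with $0\le p_d\le P$ lie in a space $V_{\boldsymbol\lambda}$ of dimension $N$.*

*(iii) For each $\boldsymbol\lambda$ there is a space $U_{\boldsymbol\lambda}$, spanned by $M=(P+1)N^2$ vectors, that contains every two-point restriction of every rank-one $\tilde f$ with scalars $\boldsymbol\lambda$. On each orthant, the entries of these vectors are polynomials in $\boldsymbol\lambda$ of degree at most $N$.*

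*Proof.* Let $e_m(y)=\sum_{i\le m}y^i/i!$. For $k>m$, the coefficient of $y^k$ in $e^ye_m(y)$ is $\frac1{k!}\sum_{i\le m}\binom ki\ge2^m/k!$. This gives the inequality of [14],

$$0\le e^y-e_m(y)\le2^{-m}e^ye_m(y)\qquad(y\ge0).$$

Let $R$ be the odd function with $R(u)=\dfrac{e_m(2u)-1}{e_m(2u)+1}$ for $u\ge0$. With $y=2|u|$,

$$|\tanh u-R(u)|=\frac{2(e^y-e_m(y))}{(1+e^y)(1+e_m(y))}\le2^{1-m}.$$

Hence $\|f-\tilde f\|_\infty\le P^2B\,2^{1-m}$, which proves (i).

For (ii), let $v_1,\dots,v_N$ be the functions

$$\frac{\mathbf 1_H(t)\,|t|^i}{\prod_d\big(e_m(2|\lambda_dt|)+1\big)^P},\qquad 0\le i\le DPm,\quad H\in\{(-\infty,0),[0,\infty)\}.$$

Bringing a monomial in (ii) to this common denominator expresses it in the $v_i$. On each orthant, the coefficients are polynomials in $\boldsymbol\lambda$ of degree at most $DPm$.

For (iii), the multinomial theorem and (ii) give, for $p\le P$,

$$\Big(\sum_{\ell_d=1}R(\lambda_dt)+\sum_{\ell_d=0}R(\lambda_dt')\Big)^p=\sum_{i,j=1}^Nc_{p,i,j}(\boldsymbol\ell)\,v_i(t)v_j(t').$$

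The entries $c_{p,i,j}(\boldsymbol\ell)$ have degree at most $2DPm\le N$ in $\boldsymbol\lambda$. Substituting $t=\psi_q(a)$ and $t'=\psi_q(a')$ shows that the vectors $c_{p,i,j}$ span the required space. ∎

### B.3. Partition of a box

**Lemma 2.** *Let $A_1,\dots,A_k$ be subsets of a set $X$. Then $A_1\times\dots\times A_k$ is a disjoint union of $k!$ possibly empty sets of the form*
$$\theta^{-1}(I_1)\times\dots\times\theta^{-1}(I_k).$$
*In each piece, the $I_d\subseteq\{0,\dots,k\}$ are nonempty integer intervals, and $\theta:X\to\{0,\dots,k\}$ depends only on membership in the sets $A_d$.*

*Proof.* We use induction on $k$, with $\theta=0$ for $k=0$. Split the box according to the set $S=\{d\ge2:x_d\in A_1\}$, and put $j=|S|$. Apply the induction hypothesis in $A_1$ to the sets $A_d\cap A_1$ with $d\in S$. Apply it also in $X\setminus A_1$ to the remaining $k-1-j$ sets $A_d\setminus A_1$.

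Take one piece from each partition, with maps $\theta'$ and $\theta''$. Define $\theta=\theta'$ on $A_1$ and $\theta=j+1+\theta''$ elsewhere. Shift the intervals of the second piece by $j+1$, and put $I_1=\{0,\dots,j\}$. This gives the required form. The total number of pieces is $\sum_{j=0}^{k-1}\binom{k-1}jj!\,(k-1-j)!=k!$. ∎

### B.4. Proof of Theorem 1

*Proof of (a).* We use Ben-Or's interpolation device (see [15]). The $D$th finite difference of $j\mapsto\prod_d(1+jg_d/(2D))$ extracts its leading coefficient, so

$$\prod_dg_d(x_d)=\frac{(2D)^D}{D!}\sum_{j=0}^D(-1)^{D-j}\binom Dje^{D\xi_j},\qquad \xi_j=\frac1D\sum_d\ln\Big(1+\frac{jg_d(x_d)}{2D}\Big).$$

Each logarithm lies in $(-1,1)$ and is therefore an admissible inner function. The term $j=0$ is constant and needs no branch of its own. The absolute weights sum to at most $(4e)^D$.

Truncating the Taylor series of $e^{D\xi}$ at degree $P$ costs at most $2^{-P}e^{2D}$. The total error is thus at most $(4e^3)^D2^{-P}\le2^{7D-P}$, and the coefficients sum to at most $(4e^2)^D\le2^{5D}$. ∎

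*Proof of (b).*

Step 1 (nonnegative factors). Splitting each $g_d$ into positive and negative parts gives a signed sum of $2^D$ products with factors in $[0,1]$. Put $\eta=2^{-D}\varepsilon/5$. It suffices to approximate each of these products within $5\eta$. At a cost of $\eta$, we may assume that its factors are piecewise linear.

Step 2 (average of boxes). We use a random point set of small discrepancy, as in [16]. Draw $n=\lceil D^2\eta^{-3}\rceil$ independent uniform points $\boldsymbol\tau_i\in E^D$. Consider the boxes $[\mathbf 0,\mathbf y)$ with $\mathbf y$ on the grid of mesh $1/\lceil D/\eta\rceil$. By Hoeffding's inequality, the probability that the empirical measure of one of them differs from its volume by more than $\eta$ is at most

$$2(D/\eta+2)^De^{-2n\eta^2}\le2e^{-D^2/\eta}<1.$$

Outside this event, comparison with neighboring grid boxes bounds the difference by $2\eta$ for every $\mathbf y\in E^D$. With $A_{i,d}=\{g_d>\tau_{i,d}\}$, we obtain

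$$\Big|\prod_dg_d(x_d)-\frac1n\sum_{i=1}^n\prod_d\mathbf 1_{A_{i,d}}(x_d)\Big|\le2\eta\qquad\text{on }E^D.$$

Almost surely, the sets $Z_i=\bigcup_d\{g_d=\tau_{i,d}\}$ are finite, pairwise disjoint and contained in $(0,1)$. Fix a sample with all these properties.

Step 3 (soft thresholds). Lemma 2 splits box $i$ into $D!$ pieces, with maps $\theta_{i,\nu}$ and intervals $I_{i,\nu,d}$. Each $\theta_{i,\nu}$ is locally constant off $Z_i$. For an integer interval $I$ and $\omega>0$, define

$$\beta_I(t)=\tanh e^{\omega(t-\min I+1/2)}-\tanh e^{\omega(t-\max I-1/2)}\in[0,1].$$

At integers $t$, this tends to $\mathbf 1_I(t)$ as $\omega\to\infty$. Choose $\omega$ so that every

$$h_i(\mathbf x)=\sum_{\nu=1}^{D!}\prod_d\beta_{I_{i,\nu,d}}\big(\theta_{i,\nu}(x_d)\big)$$

is within $\eta$ of the indicator of box $i$. In particular, $0\le h_i\le2$.

Step 4 (continuity). We stagger the transitions, as in Kolmogorov's construction [2]. Surround the points $z\in\bigcup_iZ_i$ by pairwise disjoint closed intervals $J_z\subset(0,1)$. For $z\in Z_i$, choose $D!$ disjoint subintervals of $J_z$, one for each $\nu$. On $J_z$, let $\theta_{i,\nu}$ pass linearly between its two endpoint values along its own subinterval, and keep it constant on either side. This gives continuous maps $\hat\theta_{i,\nu}$ and corresponding sums $\hat h_i$.

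Fix $\mathbf x$. Then $\hat h_i(\mathbf x)=h_i(\mathbf x)$ unless some coordinate lies in a $J_z$ with $z\in Z_i$. This happens for at most $D$ indices $i$.

For such an $i$, at most $D$ terms of $\hat h_i$ have a coordinate in one of their transition subintervals, and each is at most one. Now move every coordinate lying in a $J_z$ with $z\in Z_i$ to either endpoint. This produces at most $2^D$ points, and every remaining term equals the corresponding term of $h_i$ at one of them. Hence $0\le\hat h_i(\mathbf x)\le D+2^{D+1}$, and

$$\frac1n\sum_i|\hat h_i(\mathbf x)-h_i(\mathbf x)|\le\frac{D(D+2^{D+1})}n\le(1+2^D)\eta^3\le\eta.$$

The errors in Steps 1–4 total at most $5\eta$.

Step 5 (assembly). Put $\psi=e^{\omega\hat\theta_{i,\nu}}$. Term $\nu$ of $\hat h_i$ expands into $2^D$ signed products of the form $\prod_d\tanh(\lambda_d\psi(x_d))$. Apply the polarization identity

$$y_1\cdots y_D=\frac{D^D}{2^DD!}\sum_{\mathbf s\in\{\pm1\}^D}s_1\cdots s_D\Big(\frac1D\sum_ds_dy_d\Big)^D.$$

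Since $\tanh$ is odd, each sign $s_d$ can be absorbed into $\lambda_d$, so every summand is a diagonal branch of degree $D$. Including Step 1, there are $8^DnD!\le250D^264^D\varepsilon^{-3}D!$ branches. Each has outer function $\pm D^D\xi^D/(2^DnD!)$, so the coefficients sum to $(4D)^D$. ∎

*Proof of (c).*

Step 1 (restrictions). Fix an integer $k\ge0$. Given a labeling $\ell:[D]\to\{0,\dots,k\}$ and vectors $\mathbf s^1,\dots,\mathbf s^k\in\{\pm1\}^D$, set $\mathbf s^0=\mathbf 1$ and $x_d=a_{\mathbf s^{\ell(d)}}$. Then $W$ becomes $\prod_{\ell(d)\ge1}s_d^{\ell(d)}$. The $(k+1)^D$ labelings give distinct characters of $\{\pm1\}^{Dk}$, which are orthonormal.

Step 2 (dimension). Let $\boldsymbol\lambda_q=(\lambda_{d,q})_d$. Under the same substitution, the multinomial theorem and Lemma 1(ii) place branch $q$ of $\tilde f$ in

$$\operatorname{span}\Big\{\prod_{j=1}^kv_j\big(\psi_q(a_{\mathbf s^j})\big):v_j\in V_{\boldsymbol\lambda_q}\Big\}.$$

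This space has dimension at most $N^k$ and does not depend on $\ell$. Since $\|W-\tilde f\|_\infty\le(1+\varepsilon)/2$, inequality (A.1) gives

$$QN^k\ge\frac{1-\varepsilon}2(k+1)^D.$$

Step 3 (choice of $k$). Take $k=\lfloor D/\ln N\rfloor$. Then $N^k\le e^D$ and $k+1\ge D/\ln N$. ∎

*Proof of (d).* By Lemma 1, all $2^D$ characters in (A.2) lie within $(1+\varepsilon)/2$ of $U_{\boldsymbol\lambda}$. Apply (A.1). ∎

**Remark 1 (Factors with few pieces).** Exponentially fast oscillation is not essential. For fixed $t$ and $D\ge2t$, there is a list of $O(D^t)$ vectors in $\{\pm1\}^D$ on which the coordinates are $2t$-wise independent uniform signs [17]. Let $(g_1,\dots,g_D)$ be a polygonal path through this list and through $\mathbf 1$. Repeat the proof of (c) with each $\mathbf s^j$ drawn from the list, using only labelings in which each of $k=\lfloor D/t\rfloor$ nonzero labels occurs exactly $t$ times. The restrictions remain orthonormal, so

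$$QN^k\ge\frac{1-\varepsilon}2\,\frac{D!}{(t!)^{k+1}}.$$

If $N\le D^c$, then $Q\ge D^{(1-c/t-o(1))D}$, although each factor has only $O(D^t)$ linear pieces.

## Appendix C. Separation of the two shared classes

**Theorem 2.** *Let $D$ be sufficiently large and $b=\lfloor2^{D/12}\rfloor$. There is a diagonal network $G$ of type $(5D,\,D,\,5D\cdot16^D)$ such that $\|G-f\|_\infty>1/2$ for every $Q$ and every rank-one network $f$ of type $(Q,b,2^b)$.*

*Proof.*

Step 1 (candidates). Put $J=5D$ and choose sets $S_1,\dots,S_J\subseteq[D]$. Let $\lambda_{d,j}=\mathbf 1_{S_j}(d)$. Let $\psi_j$ be piecewise linear, with $\tanh\psi_j(i/J)=\delta_{ij}/2$ for $0\le i\le J$. Define

$$G=1+\sum_{j=1}^J\Phi(\xi_j),\qquad \Phi(\xi)=\sum_{i=1}^D(-2)^i\binom{2D\xi}i.$$

The absolute monomial coefficients of $\Phi$ sum to at most $\sum_{i=1}^D2^i\binom{3D}i\le16^D-1$, so $G$ has the stated type. Also $\Phi(u/(2D))=(-1)^u-1$ for $u=0,\dots,D$. The restriction of $G$ to $(j/J,0)$ is therefore $\chi_{S_j}$.

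Step 2 (one choice of scalars). Apply Lemma 1 with $\varepsilon=1/2$, $P=b$ and $B=2^b$. For large $D$ we have $m\le2b$ and $N\le5Db^2$, so $N\le2^{D/4}$ and $4M\le2^{D/2}$. Define

$$\mathcal G_{\boldsymbol\lambda}=\{S:\operatorname{dist}(\chi_S,U_{\boldsymbol\lambda})\le3/4\}.$$

By (A.1), $|\mathcal G_{\boldsymbol\lambda}|\le4M\le2^{D/2}$. If a rank-one network with scalars $\boldsymbol\lambda$ is within $1/2$ of $G$, then every $S_j$ belongs to $\mathcal G_{\boldsymbol\lambda}$.

Step 3 (all choices of scalars). Fix an orthant. For $1\le i\le M$, let $\Gamma_i$ be the sum of the Gram determinants of all $i$-element sublists of the $M$ spanning vectors. Let $\Gamma_{i,S}$ be the same sum with $\chi_S$ appended to each sublist. The dimension of $U_{\boldsymbol\lambda}$ is the largest $i$ with $\Gamma_i>0$, and for that $i$,

$$\Gamma_{i,S}=\operatorname{dist}(\chi_S,U_{\boldsymbol\lambda})^2\,\Gamma_i.$$

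Thus $\mathcal G_{\boldsymbol\lambda}$ is determined by the signs of the polynomials $\Gamma_i$ and $16\Gamma_{i,S}-9\Gamma_i$. There are $M(2^D+1)\le2^{3D/2}$ of them, each of degree at most $2MN\le2^{3D/4}$. By Warren's theorem, the number of distinct families $\mathcal G_{\boldsymbol\lambda}$ over all orthants is at most

$$2^D\big(8e\,2^{9D/4}/D\big)^D\le2^{9D^2/4}.$$

Step 4 (counting). At most $2^{9D^2/4}(2^{D/2})^{5D}=2^{19D^2/4}$ of the $2^{5D^2}$ tuples $(S_1,\dots,S_J)$ lie in a single family. Any other tuple gives the required $G$. ∎

## Appendix D. Mean error

**Theorem 3.** *An independent network of type $(1,O(D),O(D))$ approximates $W$ within $1/2$ in $L^1(E^D)$. Every diagonal network of type $(Q,P,B)$ that does so satisfies (3).*

*Proof.* For the first claim, take $\Psi_d=(1-w_d)/4$. Then $\cos(2\pi D\xi)=W$ outside a set of measure at most $D4^{-D}\le1/8$. A Taylor polynomial of degree $O(D)$ approximates this cosine within $1/4$ on $[-1,1]$, and its Chebyshev coefficients are then at most $5/2$ in absolute value.

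For the second claim, we use the discriminator method [18] with $\bar W=\prod_d\bar w_d(x_d)$. Fix one branch and put $K=2D^2P^2$ and $\gamma=\sqrt{2\ln K/D}$. Note that $D\gamma\ge e$.

Step 1 (labels). Divide $(-1,1)$ into $2DP^2$ equal intervals. Label $x\in[0,1]$ by the intervals containing the $D$ numbers $\tanh(\lambda_d\psi(x))$. Each of these numbers is monotone in $\psi(x)$, so the label $\iota(x)$ takes at most $K$ values. Rounding to midpoints gives

$$\xi=\hat\xi+\frac1D\sum_d\delta_d(x_d),\qquad|\delta_d|\le\frac1{DP^2},$$

where $\hat\xi\in(-1,1)$ depends only on the labels $\iota(x_d)$.

Step 2 (information in a label). Let $\gamma_d=\mathbb E\big|\mathbb E[\bar w_d\mid\iota]\big|$, and let $s_d(\iota)$ be the sign of this conditional expectation. The maximal inequality for $K$ sub-Gaussian sums gives

$$\sum_d\gamma_d=\mathbb E\sum_ds_d(\iota)\bar w_d\le\mathbb E\max_c\sum_ds_d(c)\bar w_d\le\sqrt{2D\ln K}=D\gamma.$$

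Suppose that $|H|\le1$ and that $H$ depends on the coordinates outside a set $S$ only through their labels. With $s=|S|<D$, conditioning and the arithmetic–geometric mean inequality give

$$|\mathbb E[\bar WH]|\le\prod_{d\notin S}\gamma_d\le\Big(\frac{D\gamma}{D-s}\Big)^{D-s}\le e^s\gamma^{D-s}\le D^s\gamma^D.$$

The final bound also holds for $s=D$, since $D\gamma\ge1$.

Step 3 (Taylor expansion). For $p\le P$, write $T_p(\xi)=\sum_jT_p^{(j)}(\hat\xi)(\xi-\hat\xi)^j/j!$. Term $j$ is $1/j!$ times an average of functions $T_p^{(j)}(\hat\xi)\prod_{i\le j}\delta_{d_i}(x_{d_i})$. Each is bounded by $D^{-j}$ and satisfies Step 2 with $s\le j$. Hence $|\mathbb E[\bar WT_p(\xi)]|\le e\gamma^D$.

Step 4 (assembly). Summing over branches and degrees gives $|\mathbb E[\bar Wf]|\le eB\gamma^D$. Since $\|W-\bar W\|_1\le1/8$, the assumption $\|W-f\|_1\le1/2$ implies $\mathbb E[\bar Wf]\ge3/8$. Therefore $B\ge\gamma^{-D}/8$. ∎

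## Appendix E. Outer degree needed for universality

We treat the Lorentz form as one end of a family. For $1\le r\le D$, let $\mathcal L_r$ consist of the functions

$$\sum_{q=1}^Q\Phi_q\Big(\sum_{d=1}^D\langle\mathbf u_d,\boldsymbol\varphi_q(x_d)\rangle\Big),\qquad \mathbf u_d\in\mathbb R^r,\quad\boldsymbol\varphi_q\in C([0,1];\mathbb R^r),$$

with polynomial $\Phi_q$. Then $\mathcal L_1$ is the Lorentz form, and $\mathcal L_D$ has independent inner functions. The **threshold** of a class is the least $P$ for which its members of outer degree at most $P$ are dense. All other parameters may depend on the target and the accuracy.

**Theorem 4 (Degree thresholds).**

*(a) Every TOUCKAN class has threshold $D$, both in $C(E^D)$ and in $L^2(E^D)$.*

*(b) The threshold of $\mathcal L_r$ in $L^2(E^D)$ is $\sum_{j=1}^D\kappa_j$, where $\kappa_j=\min\{k:\binom{k+r}r>j\}$. For $r=1$ it equals $D(D+1)/2$.*

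*(c) The threshold of $\mathcal L_1$ in $C(E^D)$ is $2^D-1$. That of $\mathcal L_r$ lies between $r2^{D/r}/(2e)$ and $2r\,2^{D/r}$.*

*Proof.*

Step 1 (step profiles). Divide $[0,1]$ into $n$ equal cells, and index the grid cubes by $\mathbf c\in[n]^D$. For fixed $\lambda_d$ or $\mathbf u_d$, the networks of degree at most $P$ form a linear space. Call a network with profiles constant on cells a *step network*. It is a bounded pointwise limit of networks with continuous profiles. It therefore lies in their $L^2$ closure, and every finite signed measure that annihilates them also annihilates it.

Consequently, if the indicator of every grid cube is a step network for every $n$, the Hahn–Banach theorem gives density in $C(E^D)$.

For $\mathcal L_r$, put $\mathbf z_c=\sum_{d:c_d=c}\mathbf u_d$. The inner sum of a step network is an arbitrary linear form in $\mathbf z_1,\dots,\mathbf z_n$. Since powers of linear forms span the polynomials, every polynomial of degree at most $P$ in these variables is a step network.

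Step 2 (part (a)). If $P<D$, every monomial in the expansion of (2) omits a coordinate. The network is then orthogonal to $\prod_d\cos(\pi x_d)$.

For $P=D$, it suffices to treat the rank-one class. Choose $\lambda_1,\dots,\lambda_D$ linearly independent over $\mathbb Q$. The $Dn$ functions $e^{2\lambda_dt_c}$ of $\mathbf t\in\mathbb R^n$ are algebraically independent, because distinct monomials in them are distinct exponentials. The functions $y_{d,c}=\tanh(\lambda_dt_c)$ generate the same field, so they are algebraically independent too.

Suppose that $\mu:[n]^D\to\mathbb R$ is orthogonal to all step networks. Then $\sum_{\mathbf c}\mu(\mathbf c)(\sum_dy_{d,c_d})^D$ vanishes as a polynomial in the $y_{d,c}$. The coefficient of $\prod_dy_{d,c_d}$ is $D!\,\mu(\mathbf c)$, so $\mu=0$. Step 1 now applies.

Step 3 (lower bound in (b)). Consider the nonzero function $F(\mathbf x)=\det[\cos(\pi jx_d)]_{j,d=1}^D$. For any inner sum $\xi=\sum_d\langle\mathbf u_d,\boldsymbol\varphi(x_d)\rangle$,

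$$\int_{E^D}Fe^{s\xi}\,d\mathbf x=\det[h_j(s\mathbf u_d)]_{j,d},\qquad h_j(\mathbf u)=\int_0^1\cos(\pi jx)\,e^{\langle\mathbf u,\boldsymbol\varphi(x)\rangle}dx.$$

Each $h_j$ is entire and vanishes at the origin. Expanding the rows in Taylor series gives multiples of $s^{|\alpha_1|+\dots+|\alpha_D|}\det[\mathbf u_d^{\alpha_j}]$ with nonzero multi-indices $\alpha_j$. Such a determinant vanishes unless the $\alpha_j$ are distinct.

When the nonconstant monomials in $r$ variables are ordered by degree, the $j$th has degree $\kappa_j$. The series therefore has no term of order below $\sum_j\kappa_j$. Thus $F$ is orthogonal to every network of smaller degree.

Step 4 (upper bound in (b)). We use a triangular construction of the kind familiar from the harmonics of permutation orbits [19]. Choose the $\mathbf u_j$ successively. Since $\binom{\kappa_j+r}r>j$, some nonzero polynomial $\pi_j$ of degree at most $\kappa_j$ vanishes at $\mathbf 0,\mathbf u_1,\dots,\mathbf u_{j-1}$. Choose $\mathbf u_j$ outside its zero set, and scale so that $\pi_j(\mathbf u_j)=1$.

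For distinct cells $i_1,\dots,i_D$, consider $\prod_j\pi_j(\mathbf z_{i_j})$. Where this is nonzero, all $D$ cells are occupied, so cell $i_j$ contains exactly one coordinate $x_{\sigma(j)}$. Moreover $\sigma(j)\ge j$ for every $j$, which forces $\sigma$ to be the identity. The product is therefore the indicator of the cube $(i_1,\dots,i_D)$.

Cubes with distinct indices cover all of $E^D$ except a set of measure at most $D^2/n$. As $n$ varies, their indicators span a dense subspace of $L^2$.

Step 5 (lower bounds in (c)). Every two-point restriction of a network in $\mathcal L_r$ is a polynomial of degree at most $P$ in $\sum_d\ell_d\mathbf u_d\in\mathbb R^r$. If the network is within $\varepsilon$ of $W$, then (A.1) and (A.2) give $\binom{P+r}r\ge(1-\varepsilon^2)2^D$. Density therefore requires $\binom{P+r}r\ge2^D$.

For $r=1$, this is $P\ge2^D-1$. In general, part (b) gives $P\ge D\ge r$, so $2^D\le(2eP/r)^r$.

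Step 6 (upper bounds in (c)). Let $r=1$, and choose scalars $u_d$ whose subset sums $u(S)$ are all distinct, such as $u_d=2^d$. We claim that every function on $[n]^D$ is a polynomial of degree at most $2^D-1$ in $z_1,\dots,z_n$. We use induction on $n$, for all $D\ge0$ at once. The case $n=1$ is trivial.

List the subsets of $[D]$ as $S_0,\dots,S_{2^D-1}$ in order of nondecreasing size. Let layer $i$ consist of the $\mathbf c$ with $\{d:c_d=n\}=S_i$. The polynomial

$$\Omega_i=\prod_{j<i}\big(z_n-u(S_j)\big)$$

has degree $i$, vanishes on all earlier layers, and is a nonzero constant on layer $i$.

By induction, any function on layer $i$ is a polynomial in $z_1,\dots,z_{n-1}$ of degree at most $2^{D-|S_i|}-1$. This number counts the proper supersets of $S_i$. They all come later in the list, so it is at most $2^D-1-i$. After multiplication by $\Omega_i$, we can therefore prescribe the values on layer $i$, within degree $2^D-1$, without changing earlier layers. Treating the layers in order proves the claim, and Step 1 gives density.

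For general $r$, divide the coordinates into $r$ groups of size at most $\lceil D/r\rceil$, and put $\mathbf u_d=2^d\mathbf e_j$ for $d$ in group $j$. The indicator of a grid cube is a product of one indicator for each group. By the claim, it has degree at most $r(2^{\lceil D/r\rceil}-1)\le2r\,2^{D/r}$. ∎

**Remark 2 (Admissible Lorentz constants).** Distinct subset sums are also necessary for uniform density. If $\sum_{d\in S}\lambda_d=\sum_{d\in S'}\lambda_d$ with $S\ne S'$, then every function in Lorentz form takes the same value at the vertices $\mathbf 1_S$ and $\mathbf 1_{S'}$, whatever its outer functions. The hypothesis that the constants are merely distinct and positive, stated in [5, Theorem 1.1] and quoted in [6], must therefore be strengthened, as $\boldsymbol\lambda=(1,2,3)$ shows. The universality theorem of [6] needs only one admissible choice of constants and is unaffected.
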